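\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Exponential convergence of Matrix Krasulina\\ without martingale concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of \citet{tang} that Matrix
Krasulina, an online $k$-PCA algorithm, converges exponentially fast on data
of rank $k$. The original proof uses a supermartingale to show that the
iterates are unlikely to leave a neighborhood of the principal subspace. By
expanding one square, we show that their distance to that subspace never
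increases, so there is no bad event to control. The same argument removes the
failure probability from the theorem and allows a larger learning rate.
\end{abstract}

\section{Introduction}
Given a centered random vector $X\in\R^d$, the $k$-PCA problem asks for the
$k$-dimensional subspace closest to $X$ in mean square:
\[
\min_{W\in\R^{k\times d},\;WW^\top=I_k}\E\|X-W^\top WX\|^2 .
\]
The answer is the \emph{principal subspace}, spanned by $k$ leading
eigenvectors of the covariance matrix.

\paragraph{Online PCA}
The methods of \citet{krasulina} and \citet{oja} estimate principal components
from one fresh sample per iteration. For general distributions, no estimator
can guarantee a squared error of smaller order than $1/t$ after $t$ samples
\citep{vulei}. On a finite dataset, variance reduction gives an exponential
rate at the price of repeated passes over the data \citep{shamir}.

\paragraph{Low-rank data}
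\citet{tang} introduced a matrix form of Krasulina's method and proved that,
when the covariance has rank $k$, it converges locally at an exponential rate
while remaining online. That proof establishes a contraction in expectation
inside a basin of attraction. It then bounds the probability of leaving the
basin, using an exponential supermartingale, Hoeffding's lemma and a maximal
inequality.

\subsection{Our result: the iterates never leave the basin}
We prove Tang's theorem in full by following the part of the iterate that lies
\emph{outside} the principal subspace. A sample has no component there, so the
update can only shrink this part, and orthonormalization can only shrink it
further. The error is therefore nonincreasing along almost every sample path,
and averaging its one-step decrease gives the rate. The whole proof is in
Section~\ref{sec:analysis} and relies on no result from the literature.

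\section{Preliminaries}
The samples $X^1,X^2,\dots$ are independent copies of $X$.

\paragraph{Notations}
Write $\Sigma^*=\E[XX^\top]$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$. Let $U^*$ be the orthogonal projector onto
the principal subspace, and let
\[
N:=I-U^*
\]
be the projector onto its orthogonal complement. The symbols $\|\cdot\|_F$ and
$\succeq$ stand for the Frobenius norm and the positive semidefinite order.

\paragraph{Assumptions}
As in \citet{tang}, we assume
\begin{equation}\label{eq:assumption}
\|X\|^2\le b\ \text{ almost surely},\qquad \operatorname{rank}(\Sigma^*)=k .
\end{equation}
The rank condition gives $\E\|NX\|^2=\tr(N\Sigma^*N)=0$, so $NX=0$ almost
surely.

\subsection{Matrix Krasulina}
Algorithm~\ref{algo} maintains a matrix with $k'\ge k$ rows. We regard $W^0$
as fixed; for a random start independent of the data, condition on $W^0$.

\begin{algorithm}[h]
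\caption{Matrix Krasulina \citep{tang}}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} $W^0\in\R^{k'\times d}$ of rank $k'$; learning rate $\eta>0$.
\FOR{$t=1,2,\dots$}
\STATE 1. Let the rows of $W$ be an orthonormal basis of the row space of $W^{t-1}$.
\STATE 2. Set $s=WX^t$ and $r=X^t-W^\top s$.
\STATE 3. Set $W^t=W+\eta\,s\,r^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $P^t$ be the orthogonal projector onto the row space of $W^t$. Changing
the basis in step~1 multiplies $W^t$ on the left by an orthogonal matrix, so
$P^t$ is determined by $X^1,\dots,X^t$.

\section{Main results}
\paragraph{Loss measure}
We measure the error exactly as \citet{tang} does.

\begin{defn}[Subspace distance]
$\Delta^t:=\tr\big(U^*(I-P^t)\big)=k-\tr(U^*P^t)\ge 0$.
\end{defn}

\begin{thm}[Monotone exponential convergence]\label{thm:main}
Assume \eqref{eq:assumption}, and let $k'\ge k$, $\Delta^0<1$ and
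$0<\eta<2/b$. Then $\Delta^0\ge\Delta^1\ge\Delta^2\ge\cdots$ almost surely,
and for all $t\ge0$,
\[
\E[\Delta^t]\le\Delta^0\exp\!\big(-t\,\eta\,(2-\eta b)\,(1-\Delta^0)\,\lambda_k\big).
\]
\end{thm}

The main theorem of \citet{tang} is a special case, and it holds with the same
event $\mathcal G_t$ that is used there.

\begin{cor}[Theorem 1 of \citealp{tang}]\label{cor:tang}
Assume \eqref{eq:assumption}, and let $k'\ge k$ and $\tau,\delta\in(0,1)$. If
$\tr(U^*P^0)\ge k-\frac{1-\tau}{2}$ and
\[
0<\eta\le\min\bigg\{\frac{\sqrt2-1}{b},\ \frac{\lambda_k\tau}{\lambda_1b(k+3)},\
\frac{2\lambda_k\tau}{\frac{16}{1-\tau}\ln\frac1\delta\,(b+\|\Sigma^*\|_F)^2+b(k+1)\lambda_1}\bigg\},
\]
then $\mathcal G_t:=\{\Delta^i\le1-\tau\text{ for all }i\le t\}$ satisfies
\[
\mathbb P(\mathcal G_t)\ge1-\delta
\qquad\text{and}\qquad
\E[\Delta^t\mid\mathcal G_t]\le\frac1{1-\delta}\exp(-t\eta\tau\lambda_k).
\]
\end{cor}

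\paragraph{Comparison between Theorem~\ref{thm:main} and \citet[Theorem 1]{tang}}
(1). Theorem~\ref{thm:main} involves no conditioning and no failure
probability.
(2). Its learning rate needs no knowledge of $k$ or of the spectrum, and the
threshold $2/b$ cannot be raised (Appendix~\ref{app:sharp}).
(3). For $\Delta^0\le\frac12$, the choice $\eta=1/b$ gives an exponent of at
least $\lambda_k/(2b)$ per iteration. The exponent in
Corollary~\ref{cor:tang} is at most $\lambda_k^2/(8b^2\ln\frac1\delta)$.

\subsection{Related Works}
The only earlier proof of Corollary~\ref{cor:tang} that we know is Tang's,
whose treatment of the bad event follows \citet{balsubramani}. We keep two of
its ingredients and prove both below. One is the Gram identity
\eqref{eq:gram}, which appears in the proof of Tang's Lemma~2. The other is
Proposition~\ref{prop:mean}, which is equivalent to the inequality in Tang's
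Lemma~3; Pythagoras' theorem replaces the entrywise calculation given there.
The proofs part ways at the choice of trace. Tang bounds $\tr(U^*P^t)$ from
below, and orthonormalization then produces error terms that must be carried
through the analysis. We bound $\tr(NP^t)$ from above, where
orthonormalization has the favorable sign and can be dropped.

Monotonicity on noiseless data is known for the closely related GROUSE
algorithm, and credit for the phenomenon belongs to that literature.
\citet[Section 3]{bw} analyze the one-step decrease of the same loss for fully
observed Gaussian data. \citet[Lemma 10]{zb} show that a greedy step decreases
it by exactly $\|NPX\|^2/\|PX\|^2$, where $P$ is the current projector, and
they derive a rate for data that are isotropic within the subspace. The greedy
step corresponds to the sample-dependent choice $\eta=1/\|s\|^2$ in
Algorithm~\ref{algo}. Proposition~\ref{prop:step} is a counterpart of their
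identity for a constant learning rate and any $k'\ge k$, proved without
geodesics or principal angles. The general scheme of a pathwise decrease
followed by an average is also that of \citet{sv} for the randomized Kaczmarz
method.

\citet{balzano} shows that GROUSE and Oja's method agree after a change of
step size at each iteration. For Oja's method on data of exact rank $k$,
\citet{xuli} prove geometric convergence from a random start by tracking a
tangent matrix, and \citet{prs} obtain, through exterior algebra, a general
bound whose noise term vanishes in this case. These two results are
high-probability bounds for $k'=k$, with step sizes restricted in terms of the
failure probability.

\paragraph{Open question}
Tang asked what happens when the data are only approximately of low rank. We
do not address this. In that case $NX\ne0$ and the error need not be monotone,
and it would be interesting to know whether a comparably short analysis
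exists.

\section{Analysis}\label{sec:analysis}
Section~\ref{sec:step} shows that each iteration lowers the error by at least
a multiple of a square. Section~\ref{sec:mean} bounds the mean of that square
from below. Section~\ref{sec:proof} combines the two.

\subsection{Iteration-wise descent}\label{sec:step}
\begin{prop}[Pathwise improvement]\label{prop:step}
Under \eqref{eq:assumption}, almost surely, for every $t\ge1$,
\[
\Delta^t\le\Delta^{t-1}-\eta(2-\eta b)\,\|NP^{t-1}X^t\|^2 .
\]
\end{prop}

\begin{proof}
Let $W,s,r$ be as in iteration $t$, so that $WW^\top=I$ and
$W^\top W=P^{t-1}$. Since $Wr=0$,
\begin{equation}\label{eq:gram}
W^t(W^t)^\top=I+\eta^2\|r\|^2ss^\top\succeq I .
\end{equation}
Hence the rank stays equal to $k'$, and
\[
P^t=(W^t)^\top\big(W^t(W^t)^\top\big)^{-1}W^t\preceq(W^t)^\top W^t .
\]
As $\tr(NP^t)=\Delta^t+k'-k$, and likewise at time $t-1$, it follows that
\begin{equation}\label{eq:drop}
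\Delta^t-\Delta^{t-1}=\tr(NP^t)-\tr(NP^{t-1})\le\|W^tN\|_F^2-\|WN\|_F^2 .
\end{equation}
Put $z:=NW^\top s=NP^{t-1}X^t$. From $NX^t=0$ we get $Nr=-z$, and so
$W^tN=WN-\eta sz^\top$. The right side of \eqref{eq:drop} therefore equals
\[
-2\eta\,s^\top WNz+\eta^2\|s\|^2\|z\|^2=-\eta\big(2-\eta\|s\|^2\big)\|z\|^2 .
\]
Finally, $\|s\|^2\le\|X^t\|^2\le b$.
\end{proof}

\subsection{Expected size of the descent}\label{sec:mean}
\begin{prop}[Mean improvement]\label{prop:mean}
Let $P$ be a fixed orthogonal projector and $\Delta=\tr(U^*(I-P))$. Then
\[
\E\|NPX\|^2\ge\lambda_k\,\Delta(1-\Delta).
\]
\end{prop}

\begin{proof}
Since $\Sigma^*\succeq\lambda_kU^*$, we have
$\E\|NPX\|^2=\tr(NP\Sigma^*PN)\ge\lambda_k\|NPU^*\|_F^2$.
Let $B:=(I-P)U^*$. Then $NB=-NPU^*$, $U^*B=B^\top B$ and
$\|B\|_F^2=\Delta$. By Pythagoras' theorem and
$\|B^\top B\|_F\le\|B\|_F^2$,
\[
\|NPU^*\|_F^2=\|NB\|_F^2=\|B\|_F^2-\|U^*B\|_F^2\ge\Delta-\Delta^2 .\qedhere
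\]
\end{proof}

\subsection{Proof of the main results}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eta b<2$, Proposition~\ref{prop:step} shows that $(\Delta^t)$ is
almost surely nonincreasing. In particular $1-\Delta^{t-1}\ge1-\Delta^0$. Set
$c:=\eta(2-\eta b)(1-\Delta^0)\lambda_k$. The sample $X^t$ is independent of
the earlier ones, which determine $P^{t-1}$, so the two propositions give
\[
\E[\Delta^t\mid X^1,\dots,X^{t-1}]
\le\Delta^{t-1}-\eta(2-\eta b)\lambda_k\Delta^{t-1}(1-\Delta^{t-1})
\le(1-c)\Delta^{t-1}.
\]
Use $1-c\le e^{-c}$, take expectations and iterate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tang}]
The hypotheses give $\Delta^0\le1-\tau$ and $\eta b\le1$, so
Theorem~\ref{thm:main} applies with $(2-\eta b)(1-\Delta^0)\ge\tau$. By
monotonicity $\mathbb P(\mathcal G_t)=1$. Hence
$\E[\Delta^t\mid\mathcal G_t]=\E[\Delta^t]\le\exp(-t\eta\tau\lambda_k)$, which
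is at most the claimed bound.
\end{proof}

\appendix
\section{Sharpness of the learning rate threshold}\label{app:sharp}
This example is not needed for the proofs above. Take $k=k'=1$ and $d=2$, and
let $X=\pm\sqrt b\,u$ with equal probabilities, for a unit vector $u$. In the
first iteration, $\|s\|^2=b(1-\Delta^0)$, $\|r\|^2=b\Delta^0$ and
$W^1N=(1-\eta\|s\|^2)WN$. By \eqref{eq:gram},
\[
\frac{\Delta^1}{\Delta^0}
=\frac{\big(1-\eta b(1-\Delta^0)\big)^2}{1+\eta^2b^2\Delta^0(1-\Delta^0)}
\longrightarrow(1-\eta b)^2\qquad\text{as }\Delta^0\downarrow0 .
\]
If $\eta>2/b$, the limit exceeds $1$, so the first step increases every
sufficiently small nonzero error.

\end{document}
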